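# A SHORT PROOF OF HINZ'S THEOREM ON NON-IMPROVABLE CONVEX PROJECTIONS

Claude

*Autonomous unpublished manuscript*

A convex least squares fit $\phi$ to a finite sample is called non-improvable if, for every affine function $l$, no better fit lies in the cone spanned by the constants, $\phi$ and $\max(\phi,l)$. Hinz proved that such a fit is the best among all convex functions under two assumptions: its affine pieces divide the sample into disjoint cells, and on each cell every convex function is a non-negative combination of affine functions and their positive parts. We give a short proof under the same assumptions. We also show that disjointness can be dropped on the line, but not in the plane.

**1. Introduction.** Backward induction in stochastic control calls for a conditional expectation at every time step. The *least squares Monte Carlo method* [5], [8] replaces it by a regression on simulated data. When the conditional expectation is known to be convex, it is natural to regress on convex functions only. Hinz [4] proposed to do so without a fixed basis. The current fit $\phi$ is replaced by the best fit in a small cone containing $\phi$ and $\phi\vee l=\max(\phi,l)$, and this step is repeated with varying affine functions $l$. The main theorem of that paper, [4, (4.1) and Proposition 6.4], gives conditions under which a fit that survives all such steps is the best convex fit. Projections on convex cones are also the subject of a manuscript by Carmona and Hinz [1], of which we have seen only the abstract.

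In statistics, the best convex fit is known as the *convex regression estimator*, and describing it by inequalities for the residuals is standard; see [7, Lemma 2.4]. On the line, it is enough to test the residuals against the constants, the fit itself and the positive parts of affine functions [3, Lemma 2.6]. Test functions adapted to one affine piece of the fit appear in [2, Lemma 2.3]. In higher dimensions, positive parts of affine functions no longer generate the convex functions [6], which is why the theorem needs an assumption on the cells.

The only earlier proof known to us is that of [4], which compares two cones of admissible directions in three lemmas. The first determines all directions from $\phi$ into the convex functions, by gluing a convex perturbation on one cell into a globally convex function. The second produces the positive parts of affine functions on each cell, and the third produces the negative constants on each cell.

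In this note, we show that neither cone has to be described. After adding one constant, any convex competitor is a sum of positive parts of affine functions, each restricted to a cell. A one-line limit shows that the residuals have a non-negative scalar product with each summand, and the theorem follows. The first and third lemmas of [4] are not needed, and the limit replaces the estimates in the second. We keep two ideas from [4]: the use of first-order conditions, and the perturbation of a single affine piece of $\phi$ from the proof of its Lemma 6.2. The proof itself relies on no cited result.

Section 2 fixes the notation, and Section 3 states the theorem and discusses its assumptions. After the conclusion in Section 4, the complete proof is given in Section 5.1. Section 5.2 contains complements which that proof does not use.

**2. Least squares projection and convexity.** Consider a state space $\mathcal Z\subset\mathbb R^d$, a function $f:\mathcal Z\to\mathbb R$ and a finite non-empty sample $\mathcal S\subset\mathcal Z\times\mathcal Z$. Let $\Xi$ be the set of first components of the pairs in $\mathcal S$. We identify fits with their values on $\Xi$, and for $u:\Xi\to\mathbb R$ we put

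$$F(u)=\sum_{(z,z')\in\mathcal S}|u(z)-f(z')|^2,\qquad \|u\|^2=\sum_{(z,z')\in\mathcal S}|u(z)|^2 .$$

Write $\mathcal L$ for the space of affine functions, $u^+=u\vee0$ for the positive part of $u$, and $1_A$ for the indicator of a set $A$. A function on a finite subset of $\mathbb R^d$ is *convex* if it agrees there with a maximum of finitely many affine functions. The cone of convex functions on $\Xi$ is denoted by $\mathcal C$.

For $\phi\in\mathcal C$ and $l\in\mathcal L$, let

$$\Psi_l(\phi)=\{c+\alpha\phi+\beta(\phi\vee l)\;:\;c\in\mathbb R,\ \alpha,\beta\ge0\}.$$

Following [4], we call $\phi$ a *non-improvable projection* of $f$ if

$$F(\phi)\le F(u)\qquad\text{for all } l\in\mathcal L \text{ and } u\in\Psi_l(\phi).\tag{2.1}$$

The residuals of $\phi$ define a linear functional $\rho$, which appears when the square is expanded:

$$F(\phi+h)=F(\phi)+2\rho(h)+\|h\|^2,\qquad \rho(h):=\sum_{(z,z')\in\mathcal S}\big(\phi(z)-f(z')\big)h(z).\tag{2.2}$$

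**3. Optimality of non-improvable projections.** Fix a representation $\phi=\bigvee_{j\in J}l_j$ on $\Xi$ by finitely many affine functions. The *cells*

$$\Xi_j=\{z\in\Xi\;:\;\phi(z)=l_j(z)\},\qquad j\in J,$$

cover $\Xi$. The two assumptions of [4], numbered (4.7) and (4.8) there, are that

$$\text{the cells }\Xi_j,\ j\in J,\text{ are pairwise disjoint,}\tag{3.1}$$

and that

$$\begin{array}{c}\text{on each cell, every convex function is a non-negative linear}\\ \text{combination of affine functions and positive parts of affine functions.}\end{array}\tag{3.2}$$

THEOREM 3.1 (Hinz [4]). *Let $\phi$ be a non-improvable projection of $f$, and suppose that (3.1) and (3.2) hold. Then*

$$F(\psi)\ge F(\phi)+\|\psi-\phi\|^2\qquad\text{for all }\psi\in\mathcal C.\tag{3.3}$$

*In particular, $\phi$ is the unique minimizer of $F$ on $\mathcal C$.*

**Remark.** In place of (3.2), Proposition 6.4 of [4] assumes the cone inclusion [4, (6.16)]. It says that any function which is convex on every cell is a non-negative combination of functions which, on every cell, are constant or the positive part of an affine function. Under (3.1) this implies (3.2): extend a convex function on $\Xi_j$ by zero to the other cells, decompose it, and restrict the result to $\Xi_j$. Thus Theorem 3.1 covers both formulations in [4].

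Assumption (3.1) is a real restriction, even on the line. For $\phi(z)=|z|$ on $\{-2,-1,0,1,2\}$, every representation must contain the pieces $z$ and $-z$, whose cells share the point $0$. A variant of our argument covers this case as well.

PROPOSITION 3.2. *If $d=1$, every non-improvable projection satisfies (3.3), without any assumption on its cells.*

For $d=2$, neither (3.1) nor (3.2) can be omitted from Theorem 3.1, as the examples in Section 5.2 show.

**4. Conclusion.** Under assumptions (3.1) and (3.2), a fit which no step of Hinz's scheme improves is the convex regression estimator. The proof below separates the roles of the hypotheses. Non-improvability alone makes $\rho$ non-negative on the positive part of any affine function, restricted to any cell. The two assumptions serve only to write a convex competitor, up to a constant, as a sum of such functions.

**5. Appendix: Proofs.**

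**5.1. Proof of the theorem.** We begin with the consequences of non-improvability.

LEMMA 5.1. *If $\phi$ is a non-improvable projection, then*

$$\rho(1)=\rho(\phi)=0,\qquad \rho(\phi\vee l)\ge0\quad\text{for all }l\in\mathcal L,\tag{5.1}$$

$$\rho(a^+1_{\Xi_j})\ge0\quad\text{for all }a\in\mathcal L,\ j\in J.\tag{5.2}$$

*Proof.* Let $h$ be one of $\pm1$, $\pm\phi$, $\phi\vee l$. For $0<s\le1$ we have $\phi+sh\in\Psi_l(\phi)$, so $2\rho(h)+s\|h\|^2\ge0$ by (2.1) and (2.2). Letting $s\to0$ gives (5.1).

Since $\phi-l_j$ is zero on $\Xi_j$ and positive on the rest of $\Xi$,

$$t\big(\phi\vee(l_j+a/t)-\phi\big)=\big(a-t(\phi-l_j)\big)^+\;\longrightarrow\;a^+1_{\Xi_j}\qquad\text{as }t\to\infty$$

at every point of $\Xi$. By (5.1), $\rho$ is non-negative on the left-hand side for $t>0$. As $\rho$ is a finite sum, (5.2) follows. □

*Proof of Theorem 3.1.* Let $\psi\in\mathcal C$. By (3.2), there are affine functions $b_j$ and $a_{jk}$ with $\psi=b_j+\sum_{k=1}^{n_j}a_{jk}^+$ on $\Xi_j$, the non-negative coefficients being absorbed into these functions. Choose a constant $c$ so large that all the functions $a_{j0}:=b_j+c$ are non-negative on $\Xi$. By (3.1),

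$$\psi+c=\sum_{j\in J}\sum_{k=0}^{n_j}a_{jk}^+1_{\Xi_j}.$$

Lemma 5.1 now gives $\rho(\psi-\phi)=\rho(\psi+c)\ge0$, and (2.2) with $h=\psi-\phi$ yields (3.3). □

**5.2. The role of the assumptions.** On the line, we let the parameter $t$ tend to zero instead.

*Proof of Proposition 3.2.* For $a\in\mathcal L$, we have $t\,(\phi\vee(a/t))=(t\phi)\vee a\to a^+$ as $t\downarrow0$. Hence $\rho(a^+)\ge0$ by (5.1). Linear interpolation writes any $\psi\in\mathcal C$ as an affine function plus a combination of the functions $z\mapsto(z-x)^+$, $x\in\Xi$, whose coefficients are the non-negative increments of the slope. The proof of Theorem 3.1 therefore applies with the single set $\Xi$ in place of the cells. □

The two examples use the following observations. First, (5.1) is also sufficient for non-improvability, by (2.2), since it gives $\rho(u-\phi)\ge0$ for all $u\in\Psi_l(\phi)$. Second, for given $\Xi$ and $\phi$, every linear functional $h\mapsto\sum_{z\in\Xi}r(z)h(z)$ occurs as $\rho$: take $\mathcal S=\{(z,z):z\in\Xi\}$ and $f=\phi-r$ on $\Xi$.

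**Example** (assumption (3.2) cannot be omitted). This is a restatement of an example of Pinelis [6]. Let $\Xi$ consist of the vertices $v_i$, the side midpoints $m_i$ and the centroid $o$ of the triangle with vertices $(0,-1)$, $(-1,0)$, $(2,2)$. Put

$$\rho(h)=3h(o)+\sum_{i=1}^3h(v_i)-2\sum_{i=1}^3h(m_i).$$

By Popoviciu's inequality [6, (7)], $\rho(h)\ge0$ whenever $h$ is a convex function of one linear functional. So $\phi=0$ satisfies (5.1), and it satisfies (3.1) with a single cell. However, $\psi(z)=\max(0,z_1,z_2)$ has $\rho(\psi)=-1$, whence $F(\varepsilon\psi)<F(0)$ for small $\varepsilon>0$.

**Example** (assumption (3.1) cannot be omitted). Identify $\mathbb R^2$ with the plane $z_1+z_2+z_3=6$, and read indices modulo 3. Let $V$ consist of the six points

$$\begin{array}{lll}p_1=(6,0,0),&p_2=(0,6,0),&p_3=(0,0,6),\\ q_1=(1,2,3),&q_2=(3,1,2),&q_3=(2,3,1).\end{array}$$

Call every pair of points of $V$ an *edge*, except for the three pairs $\{p_i,q_i\}$. Let $\Xi$ consist of $V$ and the midpoints of the twelve edges; these are 18 distinct points. Let $\phi$ be the maximum of the seven affine functions

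$$-1,\qquad -z_i,\qquad -(z_{i+1}+2z_{i+2})/5\qquad(i=1,2,3).$$

Then $\phi(p_i)=0$ and $\phi(q_i)=-1$. Within $V$, these functions agree with $\phi$ exactly at the vertices of the triangles $q_1q_2q_3$, $q_ip_{i+1}p_{i+2}$ and $p_iq_{i+1}q_{i+2}$, respectively. Each edge is a side of one of these triangles, so $\phi$ is affine along each edge. It follows that each cell consists of the vertices and side midpoints of one triangle.

*Condition (3.2) holds.* On a cell, a convex function minus its affine interpolant at the vertices is zero at the vertices and non-positive at the midpoints. If $\lambda_u,\lambda_v$ are the barycentric coordinates belonging to vertices $u,v$, then $2(\lambda_u-\lambda_v)^+-2\lambda_u$ equals $-1$ at $(u+v)/2$ and $0$ at the other five points. Non-negative combinations of these three functions give the required representation.

*The fit is non-improvable.* Choose $\sigma(h)=\sum_{v\in V}\sigma_vh(v)$ with $\sum_v|\sigma_v|=1$ which vanishes on $\mathcal L$ and on $\phi$. This is possible because there are four homogeneous linear conditions on six coefficients. Put

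$$\rho=15\Delta+\sigma,\qquad \Delta(h)=\sum_{\text{edges }\{u,v\}}\Big(h(u)+h(v)-2h\big(\tfrac{u+v}2\big)\Big).$$

Then $\rho(1)=\rho(\phi)=0$. To obtain (5.1), it remains to show that $\rho(b^+)\ge0$ for $b=l-\phi$, $l\in\mathcal L$. Since $\sigma(b)=0$, we have $\sigma(b^+)=\sigma((-b)^+)$, and hence

$$|\sigma(b^+)|\le m:=\min\big(\max_Vb^+,\ \max_V(-b)^+\big).$$

So it suffices to prove that $\Delta(b^+)\ge m/15$. As $b$ is affine along edges, an edge $\{u,v\}$ contributes $\min(|b(u)|,|b(v)|)$ to $\Delta(b^+)$ if $b(u)b(v)<0$, and zero otherwise. This settles the case $m=0$.

For $m>0$, pick $u,v\in V$ with $b(u)\ge m$ and $b(v)\le-m$. If $\{u,v\}$ is an edge, it contributes at least $m$. Otherwise we may assume that $\{u,v\}=\{p_3,q_3\}$, by the cyclic symmetry of $V$, $\phi$ and $\Delta$. From $p_3=2p_1-p_2+6q_1-6q_2$ and the values of $\phi$ we get

$$b(p_3)=2b(p_1)-b(p_2)+6b(q_1)-6b(q_2).$$

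Thus $|b(w)|\ge m/15$ for some $w\in\{p_1,p_2,q_1,q_2\}$. Both $\{w,u\}$ and $\{w,v\}$ are edges, and $b$ changes sign on one of them. That edge contributes at least $m/15$.

*The fit is not optimal.* Put $g(v)=-\sigma_v$ on $V$, and extend $g$ to the midpoints by averaging along edges. On each cell $\Xi_j$, the function $g$ agrees with an affine function $a_j$, while $l_j<\phi$ on $\Xi\setminus\Xi_j$. Therefore $\phi+\varepsilon g=\bigvee_j(l_j+\varepsilon a_j)$ on $\Xi$ for small $\varepsilon>0$, and this function is convex. Finally, $\Delta(g)=0$ gives $\rho(g)=-\sum_v\sigma_v^2<0$. By (2.2), $F(\phi+\varepsilon g)<F(\phi)$ for small $\varepsilon>0$.
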